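# The Limit of Markov Efficiency in Negatively Correlated Bandits with Divisible Effort

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the two-player exponential bandit game of Klein and Rady, in which exactly one player's risky arm is good, and let each player divide effort between his two arms. We determine all stationary Markov perfect equilibria in piecewise continuous strategies, reading a jump in a strategy as permitting any intensity in between. For low and high stakes, divisibility adds nothing. For intermediate stakes, the known cutoff equilibria form one edge of an explicit two-parameter family. The new equilibria attain efficiency at stakes where no equilibrium with binary actions does, and we find the exact threshold beyond which none attains it from every prior. For patient players, the threshold on the ratio of good to safe payoffs rises from 1.618 to about 1.931. Other new equilibria learn arbitrarily slowly. When arrival rates differ slightly, the interior members of the new family persist, whereas cutoff equilibria can survive only near one end of the known continuum.

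# 1 Introduction

In the strategic experimentation models of Bolton and Harris (1999) and Keller, Rady and Cripps (2005), all risky arms are of the same quality. Free-riding then makes Markov equilibria inefficient, and in the symmetric equilibrium players split their effort between the arms over a range of beliefs.

Klein and Rady (2008, 2011) obtain a very different picture when two players' risky arms are of opposite quality. We refer to the 2008 version as KR. There, each player uses one arm at a time, and every Markov perfect equilibrium (MPE) is in cutoff strategies. Efficiency can be attained from every prior if and only if the stakes do not exceed an explicit threshold (KR, Proposition 6.6). In their conclusion, the authors state without proof that their efficiency and complete-learning results extend to intensities chosen from the unit interval.

We solve the game with such intensities, for stationary and piecewise continuous strategies. Complete learning and the positive half of the efficiency result do extend. The negative half does not, and we determine exactly how far it can be improved.

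For low and high stakes, the equilibrium of KR remains the only one. For intermediate stakes, equilibria correspond one-to-one to certain *intervals* of beliefs. On either side of the interval, one player experiments alone. Inside it, both use interior intensities. KR's equilibria are those whose interval is a single point. At that point, neither player may strictly prefer the risky arm on myopic grounds. For an interval, this requirement need only hold *on average*.

This relaxation matters for efficiency. The planner wants the pessimistic player to join in at a belief where he would rather free-ride. With binary actions, the optimist can deter him only by threatening to stop altogether, which is not credible if the optimist's risky arm is myopically profitable. With divisible effort, the optimist can withdraw gradually, and the pessimist's own gradual response makes that threat credible.

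Let $g$ and $s$ be the payoff flows of a good risky arm and the safe arm, $\lambda$ the arrival rate and $r$ the discount rate. Put $\ell=\ln\big(\frac gs-\frac r{r+\lambda}\big)$. Outside the low-stakes case, we show that for every prior some MPE is efficient if and only if
$$\frac{g-s}{s}\cdot\frac{\sinh \ell}{\ell}\le 1 .$$
KR's condition is the same inequality with $e^{\ell}$ in place of $\sinh\ell/\ell$.

The classification has two further consequences. First, there are symmetric equilibria in which the pessimist works harder than the optimist. Near the lower end of the intermediate range, they capture a vanishing share of the planner's surplus. Second, interior intensities are needed to make KR's continuum robust. If one player's arrival rate is slightly higher than the other's, equilibria in cutoff strategies can exist only near one end of the continuum, while equilibria with interior intensities exist near all of it.

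The differential equation that makes a player indifferent between the arms is the one behind the symmetric equilibrium of Keller, Rady and Cripps (2005). Our contribution is to show how two such equations, running in opposite directions, can be fitted together, and that nothing else is an equilibrium. Klein and Rady (2011) extend their analysis to imperfect correlation and three players, again with a choice between the two arms. Klein (2013) allows divisible effort in a different game, in which each player has access to *both* risky arms. Hörner, Klein and Rady (2022) improve on Markov equilibria under positive correlation by using history dependence, which we do not use.

Section 2 presents the model and Section 3 the efficient benchmark. Section 4 derives necessary conditions for equilibrium. Section 5 contains the classification and its welfare implications. Section 6 considers unequal arrival rates, and Section 7 concludes. All proofs are in the appendix.

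# 2 The Model

Time is continuous, and both players discount at rate $r>0$. Player $n\in\{1,2\}$ devotes a fraction $k_n\in[0,1]$ of his effort to his risky arm and earns the flow $(1-k_n)s$ from his safe arm. Exactly one risky arm is good. A good arm produces lump sums at rate $h_n=\lambda k_n$, with expected flow payoff $k_ng$, where $g>s>0$. A bad arm produces nothing. Actions and outcomes are public. The first lump sum reveals the state, and each player uses his better arm from then on. We describe earlier behavior by the *rates* $h_n\in[0,\lambda]$.

Let $p\in(0,1)$ be the probability that player 1 has the good arm, and let $x=\ln\frac p{1-p}$. A *play* from $x_0$ is a pair of measurable rate paths $(h_{1,t},h_{2,t})$, together with the belief path they induce in the absence of a lump sum:
$$\dot x_t=h_{2,t}-h_{1,t}.$$
Define
$$y=\frac{g-s}{s},\qquad c=\frac{\lambda}{r+\lambda},\qquad x^m=-\ln y,\qquad x^*=x^m+\ln(1-c).$$
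Player 1's myopic cutoff is $x^m$ and his single-agent cutoff is $x^*$. Player 2's cutoffs are $-x^m$ and $-x^*$. Stakes are *low* if $y\le1-c$, *intermediate* if $1-c<y<1$, and *high* if $y\ge1$. Equivalently, $x^*\ge0$, $x^*<0<x^m$, and $x^m\le0$, respectively.

Put $f(x)=e^{x-x^*}-1$. Conditioning on the state shows that player 1's expected payoff, in per-period units, is $s+\frac{rs}{\lambda}(1-p_0)J_1$, where
$$J_1=\int_0^\infty D_t\,h_{1,t}\,f(x_t)\,dt,\qquad D_t=\exp\Big(-rt-\int_0^t h_{2,\tau}\,d\tau\Big).\tag{1}$$
The bound $D_t(1+e^{x_t})\le e^{-rt}(1+e^{x_0})$ justifies all limits at $t=\infty$ below. Exchanging the players and replacing $x$ by $-x$ defines $J_2$. Every statement about player 1 has such a *mirror image* for player 2.

A *Markov strategy* is a function $h_n:\mathbb R\to[0,\lambda]$ that is continuous except for finitely many jumps. We identify strategies that differ at finitely many points. Let $H_n(x)$ be the closed interval with endpoints $h_n(x-)$ and $h_n(x+)$. A play *follows* $h_n$ if $h_{n,t}\in H_n(x_t)$ for almost every $t$. Thus, while the belief stays at a jump, the strategy permits any rate between its two limits, as rapid oscillation around the jump would. Beliefs always obey Bayes' rule for the rates actually used.

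A pair $(h_1,h_2)$ is an *MPE* if from every $x$ there is a play that follows both strategies and, for each $n$, maximizes $J_n$ among all plays that follow the opponent's strategy. We call such a play an *equilibrium play* and write $V_n(x)$ for its payoffs.

Among strategies with values in $\{0,\lambda\}$, this definition will yield exactly the equilibria of KR. Our new efficient equilibria are also equilibria under KR's convention at jumps. Conventions that give a deviating player less control at jumps can admit further equilibria with discontinuous payoff functions, and we do not classify those.

Two functions will recur:
$$W(x)=cf(x),\qquad \psi(x)=W'(x)-f(x)=1-ye^x .$$
Here $W$ is player 1's payoff when both players use rate $\lambda$ until a lump sum arrives. The function $\psi$ is his myopic opportunity cost $s-pg$, divided by $(1-p)s$. Adding the integral of $\frac d{dt}[D_tW(x_t)]$ to (1) gives, for every play,
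$$\begin{aligned}J_1-W(x_0)&=\int_0^\infty D_t\big[c\,\dot x_t-(1-c)(\lambda-h_{1,t})f(x_t)\big]dt\\&=\int_0^\infty D_t\big[(\lambda-h_{1,t})\psi(x_t)-c(\lambda-h_{2,t})\big]dt.\end{aligned}\tag{2}$$

# 3 The Planner's Problem

The planner maximizes the sum of the players' payoffs. His Bellman equation is linear in the rates, so divisibility does not change the solution found by KR. For low stakes, he applies the single-agent cutoffs. Otherwise, let
$$\bar x=-\ln(y+c)\in(x^*,0).$$
The following is KR's Proposition 3.2, with the uniqueness statement that we shall need.

**Proposition 3.1 (Efficient play)** *Suppose stakes are not low. The efficient play is unique up to null sets of times. It uses the rates $(0,\lambda)$ below $\bar x$, the rates $(\lambda,\lambda)$ on $[\bar x,-\bar x]$, and the rates $(\lambda,0)$ above $-\bar x$.*

# 4 The Strategic Problem

Fix an MPE. We do not assume that its payoff functions are smooth, or even continuous. Call $x$ *regular* if both strategies are continuous at $x$ and $h_1(x)\ne h_2(x)$.

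**Lemma 4.1**

*(i) $V_1$ is nonnegative, upper semicontinuous, and bounded away from zero on compact subsets of $(x^*,\infty)$. Moreover, $V_1(x)\ge hf(x)/(r+h)$ for all $h\in H_2(x)$.*

*(ii) The belief is monotone along every equilibrium play. If it crosses an interval upwards, then $h_2>h_1$ almost everywhere on that interval.*

*(iii) Near a regular point, $V_1$ is continuously differentiable, and $S_1=f-V_1'$ satisfies*
$$(h_1-h_2)S_1=(r+h_2)V_1-h_2f,\qquad h_1\in\arg\max_{\kappa\in[0,\lambda]}\kappa S_1 .\tag{3}$$

The mirror image of $S_1$ is $S_2(x)=f(-x)+V_2'(x)$. By part (ii), an equilibrium play either *rests* at its initial belief forever, *rises*, or *falls*. Its direction is tied to the shortfalls
$$e_1(x)=W(x)-V_1(x),\qquad e_2(x)=W(-x)-V_2(x).$$

**Lemma 4.2** *Consider an equilibrium play from $x$.*

*(i) If it does not rise, then $h_{1,t}=0$ at almost all times at which $x_t<x^*$. In particular, a falling play starts above $x^*$ and never goes below $x^*$.*

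*(ii) If it does not rise and $x\ge x^*$, then $e_1(x)\ge0$. For $x>x^*$, equality requires that it rests with rates $(\lambda,\lambda)$.*

*(iii) If it rises and $x\ge x^m$, then $e_1(x)>0$.*

These observations determine behavior outside a single interval.

**Lemma 4.3** *Suppose stakes are not low. Then $V_1$ and $V_2$ are continuous, and*
$$\{e_1<0\}=(-\infty,a),\qquad\{e_2<0\}=(b,\infty)$$
*for some $x^*\le a\le b\le-x^*$ with $a\le x^m$ and $b\ge-x^m$. The rates are $(0,\lambda)$ below $a$ and $(\lambda,0)$ above $b$.*

# 5 Markov Perfect Equilibria

## 5.1 Low and High Stakes

At both extremes, KR's uniqueness results survive the enlargement of the strategy space.

**Proposition 5.1 (Low and high stakes)** *For low stakes, the unique MPE has both players use their single-agent cutoffs. For high stakes, the unique MPE has both use their myopic cutoffs.*

## 5.2 Intermediate Stakes

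Let $\sigma(d)=\sinh(d)/d$, with $\sigma(0)=1$. Call an interval $[a,b]$ with midpoint $m$ and half-length $d\ge0$ *admissible* if
$$[a,b]\subseteq[x^*,-x^*]\qquad\text{and}\qquad y\,e^{|m|}\sigma(d)\le1 .\tag{4}$$
For $a<b$, the second condition is equivalent to
$$\int_a^b\psi(x)\,dx\ge0\qquad\text{and}\qquad\int_a^b\psi(-x)\,dx\ge0 .\tag{5}$$
So each player's opportunity cost must be nonnegative on average. For $x>a\ge x^*$, define
$$\varphi(x,a)=r\left[\frac{f(x)}{(1-c)f(a)+x-a}-1\right].$$

**Proposition 5.2 (All equilibria for intermediate stakes)** *For intermediate stakes, a pair of Markov strategies is an MPE if and only if, for some admissible interval $[a,b]$,*
$$(h_1(x),h_2(x))=\begin{cases}(0,\lambda)&\text{if }x<a,\\ \big(\varphi(-x,-b),\ \varphi(x,a)\big)&\text{if }a<x<b,\\ (\lambda,0)&\text{if }x>b.\end{cases}$$
*On $(a,b)$, both rates lie strictly between $0$ and $\lambda$. Player 1's payoff function is*
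$$V_1(x)=\begin{cases}W(a)\,e^{(x-a)/c}&\text{if }x\le a,\\ W(a)+\int_a^xf&\text{if }a\le x\le b,\\ c\,e^{x-x^*}-\lambda/r+Ce^{-rx/\lambda}&\text{if }x\ge b,\end{cases}\tag{6}$$
*where $C$ makes $V_1$ continuous at $b$. Player 2's payoff function is the mirror image.*

The intervals with $a=b$ give KR's continuum of cutoff equilibria. No other member of the family is in cutoff strategies. Each admissible interval $[-d,d]$ gives a symmetric equilibrium, so the symmetric equilibrium is no longer unique.

When $x^*<a\le b<-x^*$, take $h_1$ right-continuous and $h_2$ left-continuous, as KR do. The equilibrium plays constructed in the appendix then satisfy $h_{n,t}=h_n(x_t)$ almost everywhere. Every deviation available under KR's convention is also available under ours. These profiles are therefore equilibria under either convention.

## 5.3 Efficiency

For intermediate stakes, let $\xi>0$ solve $y\sigma(\xi)=1$, and put $\rho=\min\{\xi,-x^*\}$. This number measures how far from even odds both players can be induced to experiment.

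**Lemma 5.3** *For intermediate stakes, every admissible interval lies in $[-\rho,\rho]$. For each $x\in[-\rho,0]$, there is an MPE with $a=x$ and $b\le -x$ in which play rests at $x$ with rates $(\lambda,\lambda)$.*

Comparing this range with the planner's gives our main result.

**Proposition 5.4 (The limit of efficiency)** *Suppose stakes are not low.*

*(i) If $y\sigma(\bar x)\le1$, then for every prior some MPE attains the planner's value.*

*(ii) If $y\sigma(\bar x)>1$ and stakes are intermediate, then some MPE attains the planner's value from $x_0$ if and only if $|x_0|\le\xi$.*

*(iii) If stakes are high, the MPE attains the planner's value from $x_0$ if and only if $|x_0|\le|x^m|$.*

The function $y\mapsto y\sigma(\ln(y+c))$ is strictly increasing for $y\ge1-c$. It is below one at $y=1-c$ and above one at $y=1$. So part (i) defines a threshold strictly inside the intermediate range. KR's condition for binary actions can be written as $y(y+c)\le1$. Since $\sigma(\bar x)<e^{|\bar x|}=y+c$, the new threshold is strictly higher for all $r$ and $\lambda$. In terms of $g/s$, to three decimals:

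| $\lambda/r$ | Intermediate range | Threshold, binary actions | Threshold, divisible effort |
|---|---|---|---|
| 1 | 1.5 to 2 | 1.781 | 1.975 |
| 9 | 1.1 to 2 | 1.647 | 1.941 |
| $\to\infty$ | 1 to 2 | 1.618 | 1.931 |

For an example, take $\lambda=9r$ and $g=1.8s$. From a low prior, the planner wants player 1 to join in at $p\approx0.370$. With binary actions, he never does so below $p=4/9$. Our equilibrium has interior intensities between $p\approx0.370$ and $p\approx0.530$, and both intensities tend to one at the lower end. If player 1 shirks there, the belief moves into the interval. Player 2's intensity then declines, reaching about $0.76$ at the upper end, and this exactly offsets the gain from shirking.

Above the threshold, a threat of reverting to some MPE cannot restore efficiency either. In every MPE we then have $\bar x<a$, so $V_1(\bar x)>W(\bar x)$ by Lemma 4.3. At $\bar x$, player 1 strictly prefers each MPE to the efficient continuation.

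## 5.4 The Speed of Learning

When stakes are not low, learning is complete in every MPE. Indeed, the belief stays in a compact set, on which $\max\{V_1,V_2\}$ is bounded away from zero. Hence total experimentation absent a lump sum is infinite. Since $x_t$ is bounded, it is infinite on each arm.

Learning may be very slow, however. From $p_0=\frac12$, KR's symmetric equilibrium is efficient and reveals the state after an expected time of $1/\lambda$. The following equilibrium is also symmetric.

**Proposition 5.5 (Slow learning)** *Fix $r$ and $\lambda$, and let $\varepsilon=-x^*>0$ be sufficiently small. Then $[x^*,-x^*]$ is admissible. In the corresponding MPE, at every belief in the interior of this interval other than even odds, the more pessimistic player uses the higher rate. From $p_0=\frac12$, as $\varepsilon\to0$, the expected time until the state is revealed is asymptotic to $2/(r\varepsilon)$. The players' surplus over safe play, as a share of the planner's, is asymptotic to $\varepsilon/(2c)$.*

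# 6 Unequal Arrival Rates

Fix intermediate stakes and raise player 1's arrival rate to $\Lambda>\lambda$, leaving $g$, $s$ and $r$ unchanged. Now $h_1\in[0,\Lambda]$. Formula (1) holds for player 1 with $f$ replaced by
$$f_\Lambda(x)=(1+\Lambda/r)\,ye^x-1 .$$
Player 2's payoff formula and the definition of equilibrium are unchanged. The symbols $c$, $x^*$ and $x^m$ keep their earlier values.

**Proposition 6.1 (Unequal arrival rates)**

*(i) In any MPE in cutoff strategies, player 1's cutoff is either $-x^*$ or $x^m-\ln\frac{r+\Lambda}{r+\lambda}$.*

*(ii) Let $x^*<a<b<-x^*$, with both inequalities in (5) strict. For all $\Lambda$ sufficiently close to $\lambda$, there is an MPE with rates $(0,\lambda)$ below $a$, interior rates on $(a,b)$, and rates $(\Lambda,0)$ above $b$. As $\Lambda\downarrow\lambda$, its strategies converge to those of Proposition 5.2.*

As $\Lambda\downarrow\lambda$, cutoff equilibria can therefore approach only the upper end of KR's continuum, $\min\{x^m,-x^*\}$. In particular, they cannot approach the symmetric equilibrium. By choosing short intervals in part (ii), we obtain every member of that continuum as a limit of equilibria with interior intensities.

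# 7 Conclusion

With divisible effort, the cutoff structure of equilibrium under perfect negative correlation is forced exactly when stakes are low or high. In between, a pointwise condition on opportunity costs is replaced by an average one. This extends the range of efficient equilibria to a sharp threshold, which remains below $g/s=2$.

Our analysis concerns stationary, piecewise continuous strategies in continuous time. We have not determined which of the new equilibria are limits of discrete-time equilibria, nor classified all equilibria for unequal arrival rates. It also remains open whether general history-dependent punishments achieve efficiency above the threshold.

# Appendix

### Proof of Proposition 3.1

The sum of the surpluses is proportional to $J_1+e^{x_0}J_2$, and the mirror image of $D_t$ is $e^{x_t-x_0}D_t$. By (2), the planner therefore maximizes
$$\int_0^\infty D_t\big[(\lambda-h_{1,t})A(x_t)+(\lambda-h_{2,t})B(x_t)\big]dt,$$
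where $A(x)=1-(y+c)e^x$ and $B(x)=e^x-(y+c)$. Note that $A+B<0$, since $y+c>1$.

Define $G(x)=\int_x^{\bar x}e^{-(z-x)/c}A(z)\,dz>0$ for $x<\bar x$. Put $G=0$ on $[\bar x,-\bar x]$ and $G(x)=e^xG(-x)$ for $x>-\bar x$. Then $G$ is $C^1$, and the objective equals $G(x_0)+\int_0^\infty D_t\Phi\,dt$, where
$$\Phi=(\lambda-h_1)A+(\lambda-h_2)B+(h_2-h_1)G'-(r+h_2)G .$$

For $x\le\bar x$, we have $G'=G/c-A$, so the affine function $\Phi$ vanishes at $(0,\lambda)$. Its coefficient on $h_1$ is $-G/c$, which is negative for $x<\bar x$ and zero at $\bar x$. Its coefficient on $h_2$ is $rG/\lambda-(A+B)>0$. On $(\bar x,-\bar x)$, both $A$ and $B$ are negative, so $\Phi\le0$ with equality only at $(\lambda,\lambda)$. The remaining region is the mirror image.

A play is thus optimal if and only if $\Phi=0$ at almost all times. Such a play moves to $[\bar x,-\bar x]$ at full speed, cannot move once there, and rests with rates $(\lambda,\lambda)$. ∎

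### Proof of Lemma 4.1

Plays can be concatenated. So every play from $x$ that follows $h_2$ satisfies
$$V_1(x)\ge\int_0^TD_th_{1,t}f(x_t)\,dt+D_TV_1(x_T).\tag{7}$$
Equality holds along an equilibrium play, whose tails are again equilibrium plays.

For every constant $\kappa\in[0,\lambda]$, there is a play that follows $h_2$ and has $h_{1,t}=\kappa$. This is because a differential inclusion whose right-hand side is bounded and upper semicontinuous, with nonempty compact convex values, has a global solution (Filippov 1988, §7). We apply this to $\dot x\in H_2(x)-\kappa$.

(i) Rate $0$ yields zero. Using rate $\lambda$ for a short time and rate $0$ afterwards yields a locally uniform positive payoff on $(x^*,\infty)$. Resting with both rates equal to $h\in H_2(x)$ yields $hf(x)/(r+h)$.

For upper semicontinuity, take equilibrium plays from $x_j\to x$. Along a subsequence, the rates converge weak-star, and $x_t$ and $D_t$ converge locally uniformly. The limit play follows $h_2$, since $H_2$ is upper semicontinuous with compact convex values. The payoffs (1) converge to its payoff, which is at most $V_1(x)$.

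(ii) The path $x_t$ is Lipschitz. Consider the times at which $\dot x_t$ is zero or undefined, or at which the law of motion or a condition $h_{n,t}\in H_n(x_t)$ fails. Their image under the path is a null set. So, for almost every level $z$ crossed upwards, the derivative at the first crossing time is positive and equals $h_2(z)-h_1(z)$. The opposite sign holds for downward crossings. Hence no interval is crossed in both directions.

(iii) Near a regular point, an equilibrium play started slightly upstream is $C^1$ with nonzero speed. Equality in (7) shows that $V_1$ is $C^1$ and gives the equation in (3). Differentiating (7) along a play with constant rate $\kappa$ gives $(\kappa-h_2)S_1\le(r+h_2)V_1-h_2f$. Hence $\kappa S_1\le h_1S_1$. ∎

### Proof of Lemma 4.2

If (i) failed, some tail of the play would give player 1 a negative payoff.

For (ii), use the first line of (2). By (i), $f(x_t)\ge0$ throughout, and $\dot x_t\le0$. So the integrand is nonpositive. If $x>x^*$, it vanishes almost everywhere only if the play rests and $h_{1,t}=\lambda$.

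For (iii), use the second line of (2). The integrand is nonpositive, and it is negative whenever $x_t>x^m$ and $\dot x_t>0$. ∎

### Two Auxiliary Results

**Lemma A.1** *The following hold in any MPE.*

*(i) Let $e_1<0$ on an open interval $I$. Suppose that $x^*<0$ or $I\subseteq(-\infty,-x^*)$. Then $I\subseteq(-\infty,-x^*)$, and the rates on $I$ are $(0,\lambda)$.*

*(ii) If $x>x^*$ and $h_2$ has limit $0$ on one side of $x$, then $h_1=\lambda>h_2$ on an open interval adjoining $x$ on that side.*

Proof: (i) Every equilibrium play from $x\in I$ rises. For $x\ge x^*$, this is Lemma 4.2(ii). For $x<x^*$, we have $x<-x^*$ and hence $V_2(x)>0$. By Lemma 4.2(i), a play that did not rise would rest with zero rates, giving $V_2(x)=0$.

The mirror image of Lemma 4.2(i) now gives $I\subseteq(-\infty,-x^*)$. By Lemma 4.1(ii), regular points with $h_2>h_1$ are dense in $I$. At such a point, $V_1\ge0$ and $V_1>W$ imply $(r+h_2)V_1>h_2f$. So (3) gives $S_1<0$ and $h_1=0$. The mirror image of (3) gives $h_2S_2=rV_2>0$, so $h_2=\lambda$. Piecewise continuity extends this to all of $I$.

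(ii) On a sufficiently short adjoining interval, both strategies are continuous, $h_2<\lambda$, and $(r+h_2)V_1>h_2f$. Resting is therefore not optimal there, so regular points are dense. At each of them, (3) gives either $h_1=\lambda$ or $h_1=0<h_2$. In the second case the play rises, so the point lies below $-x^*$. Then $h_2S_2=rV_2>0$ forces $h_2=\lambda$, a contradiction. Hence $h_1=\lambda$ on the interval. ∎

**Lemma A.2** *Let $(h_1,h_2)$ be Markov strategies whose jumps lie in a finite set $E$. Let $v$ be locally Lipschitz and $C^1$ off $E$, with $v(x)/(1+e^x)$ bounded. Suppose that $v$ satisfies (3) off $E$, and that*
$$hf(x)\le(r+h)v(x)\qquad\text{for all }x\in E,\ h\in H_2(x).\tag{8}$$
*Then $J_1\le v(x_0)$ for every play that follows $h_2$. Equality holds if the play also follows $h_1$ and, at almost all times spent in $E$, the rate $h_{2,t}$ gives equality in (8).*

Proof: We have
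$$J_1-v(x_0)=\int_0^\infty D_t\Big[h_{1,t}f(x_t)+\tfrac d{dt}v(x_t)-(r+h_{2,t})v(x_t)\Big]dt .$$
Off $E$, the bracket equals $(h_{1,t}-h_1(x_t))(f-v')(x_t)\le0$. At almost all times spent in $E$, we have $\dot x_t=0$. The two rates then agree and $\frac d{dt}v(x_t)=0$, so (8) applies. ∎

### Proof of Lemma 4.3

By equality in (7), $V_n(x_t)$ is continuous in $t$ along an equilibrium play. So both payoff functions are right-continuous at $x$ if the play from $x$ rises, and left-continuous if it falls. Given upper semicontinuity, it remains to bound $V_1$ from below on each side of $x$.

*Right-continuity.* If $h_2(x+)<\lambda$, player 1 can reach $x$ from $z>x$ in time $O(z-x)$, and (7) gives the bound. If $h_2(x+)=\lambda$, Lemma 4.1(i) gives
$$\liminf_{z\downarrow x}V_1(z)\ge\max\{0,W(x)\}.$$
This suffices unless $V_1(x)>\max\{0,W(x)\}$. In that case the play from $x$ rises, by Lemma 4.2(i) and (ii).

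*Left-continuity.* If $h_2(x-)>0$, player 1 can reach $x$ quickly from the left, and (7) again applies. So let $h_2(x-)=0$. We show that the play from $x$ falls.

Lemma A.1(i) applies to $(-\infty,x^*)$, where $V_1\ge0>W$. Hence $x>x^*$. By Lemma A.1(ii), $h_1=\lambda>h_2$ on some interval $I=(x-\eta,x)$. Plays from $I$ fall, and $e_2\le0$ on $I$ because player 2 can rest at rate $\lambda$. The mirror image of Lemma 4.2(iii) then gives $I\subseteq(-x^m,\infty)$, so $\psi(-z)>0$ for $z\in I$.

The mirror image of (3) gives $-(r+\lambda)e_2=(h_2-\lambda)S_2\ge-\lambda S_2$ on $I$. Therefore
$$e_2'(z)=-\psi(-z)-S_2(z)<-e_2(z)/c .$$
So $e^{z/c}e_2(z)$ is nonpositive and strictly decreasing on $I$. It follows that $e_2(x-)<0$, and $e_2(x)<0$ by upper semicontinuity of $V_2$.

Suppose the play from $x$ does not fall. Since $V_1(x)>0$, player 1 experiments along it, and hence so does player 2. The mirror images of Lemma 4.2(i) and (ii) give $x\le-x^*$ and then $e_2(x)\ge0$, a contradiction. Thus $V_1$ is continuous, and by symmetry so is $V_2$.

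*The set $\{e_1<0\}$.* By Lemma A.1(i), each component of this open set is bounded above and carries the rates $(0,\lambda)$. On it, (3) gives $S_1=e_1/c$. Since $e_1'=\psi+S_1$,
$$\big(e^{-x/c}e_1\big)'=e^{-x/c}\psi .$$
The function $e^{-x/c}e_1$ is negative on the component and vanishes at its right endpoint. That endpoint is therefore at most $x^m$. The function is then increasing on the whole component, so the component has no finite left endpoint.

Hence $\{e_1<0\}=(-\infty,a)$ with $x^*\le a\le x^m$. The mirror argument gives $b$. Finally, $a\le b$ because the two half-lines carry different rates. ∎

### Proof of Propositions 5.1 and 5.2: Necessity

For low stakes, Lemma A.1(i) gives the rates $(0,\lambda)$ below $-x^*$. By symmetry, they are $(\lambda,0)$ above $x^*$. In between, Lemma 4.2(i) and its mirror image force play to rest with zero rates.

Now suppose stakes are not low, and take $a$ and $b$ from Lemma 4.3. If $a=b$, the bounds in that lemma give (4) for intermediate stakes, and $a=b=x^m=0$ for high stakes. So let $a<b$. On $[a,b]$ we have $e_1,e_2\ge0$, and $e_1(a)=e_2(b)=0$.

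*Step 1: Neither strategy has a zero one-sided limit at a point of $(a,b)$.*

If $h_2$ did, Lemma A.1(ii) would give $h_1=\lambda>h_2$ on a subinterval. Player 2 could rest there at rate $\lambda$, so $e_2=0$ on it. The mirror image of (3) would give $S_2=0$. Then $0=e_2'(x)=-\psi(-x)$ on an interval, which is impossible. The argument for $h_1$ is symmetric.

*Step 2: On $\{x\in(a,b):e_2(x)>0\}$,*
$$V_1'=f\qquad\text{and}\qquad(r+h_2)V_1=h_2f.\tag{9}$$

On this set $\lambda\notin H_1(x)$, by the mirror image of Lemma 4.1(i). Consider a point $x$ at which both strategies are continuous. By Step 1, $0<h_1(x)<\lambda$. If $x$ is regular, (9) follows from (3).

Otherwise $h_1(x)=h_2(x)=h\in(0,\lambda)$. Near $x$, player 1 can move the belief in either direction at a speed bounded away from zero. So $V_1$ is Lipschitz near $x$, by (7). Along the equilibrium play from $x$, we have $x_t-x=o(t)$. Equality in (7) thus gives $(r+h)V_1(x)=hf(x)$. Applying (7) with the constant rates $0$ and $\lambda$ now yields
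$$\limsup_{z\downarrow x}\frac{V_1(z)-V_1(x)}{z-x}\le f(x)\le\liminf_{z\uparrow x}\frac{V_1(x)-V_1(z)}{x-z}.$$

These inequalities therefore hold at all but finitely many points of the set. By the Dini derivative criterion for monotonicity, the first makes the continuous function $V_1-\int f$ nonincreasing on each component. The second makes it nondecreasing. This proves (9).

*Step 3: The set of indifference.*

By (9), $e_1'=\psi$ on each component of $\{e_2>0\}\cap(a,b)$. So $e_1$ is strictly concave and nonnegative there, and hence positive. With the mirror argument, this shows that $e_1$ and $e_2$ are positive on the same open subset $P$ of $(a,b)$.

On a component $(a',b')$ of $P$, we have $e_1(a')=e_2(b')=0$, and so
$$e_1(x)=\int_{a'}^x\psi(z)\,dz,\qquad e_2(x)=\int_x^{b'}\psi(-z)\,dz.\tag{10}$$
Thus $[a',b']$ satisfies (5). Adding the two inequalities gives $\int_{a'}^{b'}(1-y\cosh z)\,dz\ge0$, which requires $y<1$.

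*Step 4: An open interval in $(a,b)\setminus P$ carries the rates $(\lambda,\lambda)$, and its points satisfy $x^m\le x\le-x^m$.*

On such an interval $e_1=e_2=0$. Each play either does not rise or does not fall, so Lemma 4.2(ii) or its mirror image gives the rates. Applying (7) with $V_1=W$ and the constant rate $0$ gives $\lambda W'\le(r+\lambda)W$. This means $\psi\le0$, or $x\ge x^m$. The mirror argument gives $x\le-x^m$.

*Step 5: Conclusion.*

For high stakes, $P$ is empty. Step 4 and the bounds $a\le x^m$, $b\ge-x^m$ give the myopic profile.

For intermediate stakes, Step 4 shows that $P$ is dense in $(a,b)$. By (10), each component has $a'<x^m$. If $b'<b$, then $e_1(b')=0$, and so $b'>x^m$. No component could then lie to the right of $b'$, contradicting density. Hence there is only one component, and $P=(a,b)$.

The interval $[a,b]$ is therefore admissible, and $V_1(x)=W(a)+\int_a^xf$ on it. This gives
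$$f(x)-V_1(x)=(1-c)f(a)+x-a>0\qquad\text{for }a<x<b.$$
So (9) yields $h_2(x)=\varphi(x,a)$. The formula for $h_1$ is the mirror image. ∎

### Proof of Propositions 5.1 and 5.2: Sufficiency

We apply Lemma A.2 to player 1. The argument for player 2 is symmetric, since $[-b,-a]$ is admissible whenever $[a,b]$ is. Write $S=f-v'$.

*Intermediate stakes.* Let $v$ be given by (6), and let $E=\{a,b\}$. Admissibility implies $x^*\le a\le x^m$.

- Below $a$, we have $v'=v/c$, which is the equation in (3). Also $(fe^{-x/c})'=\psi e^{-x/c}/c\ge0$ there. Hence $S=f-f(a)e^{(x-a)/c}\le0$.
- On $(a,b)$, we have $S=0$ and $(r+h_2)v=h_2f$. Moreover $v>0$. By (5) and strict concavity, $W-v=\int_a^x\psi>0$. Hence $0<h_2<\lambda$.
- Above $b$, we have $\lambda S=rv$, which is the equation in (3). Since $v(b)\ge0$ and $f\ge0$ there, this differential equation gives $v\ge0$. Hence $S\ge0$.

At $a$, we have $v=W\ge0$, so (8) holds for every $h\le\lambda$. At $b>a$, we have $H_2(b)=[0,h_2(b-)]$. Inequality (8) holds at $h=0$ and is an equality at $h=h_2(b-)$, so it holds throughout.

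It remains to exhibit plays that give equality for both players. If $a=b$, move to $a$ and rest with rates $(\lambda,\lambda)$. If $a<b$, the rates on $(a,b)$ extend to Lipschitz functions on $[a,b]$, and we follow the resulting differential equation. At $a$, enter the interval immediately if $h_2(a+)>h_1(a+)$. Otherwise rest with the common rate $h_1(a+)$, which belongs to $H_1(a)\cap H_2(a)$.

This resting rate gives equality for player 2, by his indifference on $(a,b)$ and continuity. It also gives equality for player 1. Indeed, if $a>x^*$, then $h_2(a+)=\lambda$, so the resting rate is $\lambda$. If $a=x^*$, then $f(a)=v(a)=0$. The endpoint $b$ is treated symmetrically.

*High stakes.* Take $a=x^m$ and $b=-x^m$, and replace the middle line of (6) by $v=W$. The two outer regions are checked as before. In the middle, $S=-\psi\ge0$. At both endpoints, (8) holds with equality at $h=\lambda$. Play moves to $[a,b]$ and rests with rates $(\lambda,\lambda)$.

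*Low stakes.* Let $v=0$ up to $x^*$, and let $v$ solve $\lambda(f-v')=rv$ thereafter. Then $S=f\le0$ below $x^*$ and $S=rv/\lambda\ge0$ above it. At $\pm x^*$, (8) holds with equality at $h=0$. Play moves to $[-x^*,x^*]$ and rests with zero rates. ∎

### Proof of Lemma 5.3

Condition (4) implies $d\le\xi$ and $m\ge\ln(y\sigma(d))$. Hence
$$a=m-d\ge L(d):=\ln\big(y\sigma(d)e^{-d}\big)=\ln\Big(y\int_0^1e^{-2d\tau}\,d\tau\Big).$$
The function $L$ decreases continuously from $L(0)=-x^m$ to $L(\xi)=-\xi$. So $a\ge-\xi$, and therefore $a\ge-\rho$. Symmetrically, $b\le\rho$.

Now let $x\in[-\rho,0]$. If $x\ge-x^m$, take $a=b=x$. Otherwise choose $d\in(0,\xi]$ with $L(d)=x$, and put $m=\ln(y\sigma(d))\le0$. Then $a=x$ and $b=m+d\le-x\le-x^*$, so the interval is admissible. Moreover,
$$e_2(a)=\int_a^b\psi(-z)\,dz=2d\big(1-ye^{-m}\sigma(d)\big)=0 .$$
Thus $h_1(a+)=\lambda$, and the play constructed above rests at $a$ with rates $(\lambda,\lambda)$. ∎

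### Proof of Proposition 5.4

By symmetry, let $x_0\le0$, and put $\hat x=\max\{x_0,\bar x\}$. By Proposition 3.1, a play is efficient if and only if it uses $(0,\lambda)$ until it reaches $\hat x$ and then rests with rates $(\lambda,\lambda)$.

For intermediate stakes, Lemma 5.3 provides such an equilibrium play if $\hat x\ge-\rho$. If $\hat x<-\rho$, then in every MPE player 1's rate is zero near $\hat x$, so there is none. Since $\bar x>x^*$, the condition $\hat x\ge-\rho$ is equivalent to $\hat x\ge-\xi$.

If $y\sigma(\bar x)\le1$, then $y<1$ and $\bar x\ge-\xi$, so the condition holds for every prior. If $y<1$ and $y\sigma(\bar x)>1$, then $\bar x<-\xi$, so it holds exactly when $x_0\ge-\xi$. For high stakes, the myopic profile generates the efficient play exactly when $\hat x\ge x^m$. Since $\bar x<x^m$, this means $x_0\ge x^m$. ∎

### Proof of Proposition 5.5

We have $y=(1-c)e^\varepsilon$, so $y\sigma(\varepsilon)<1$ for small $\varepsilon$. On the interval $(-\varepsilon,\varepsilon)$,
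$$h_2(x)=r\left[\frac{e^{x+\varepsilon}-1}{x+\varepsilon}-1\right],\qquad h_1(x)=h_2(-x).$$
The function $h_2$ is strictly increasing, so the pessimist uses the higher rate. From $x_0=0$, play rests with the common rate $h=h_2(0)\sim r\varepsilon/2$. The expected time until the first lump sum is $1/h$. Each player obtains $J_n=hf(0)/(r+h)$, compared with $cf(0)$ under efficient play. ∎

### Proof of Proposition 6.1

Inequality (7), the nonnegativity and positivity statements of Lemma 4.1(i), Lemma 4.1(iii) and Lemma A.2 do not use equality of the arrival rates. They hold with $f_\Lambda$ and the range $[0,\Lambda]$ for player 1.

(i) Let the cutoffs be $\hat x_1$ and $\hat x_2$. At every belief, at least one player has a positive payoff. So no interval carries the rates $(0,0)$, and $\hat x_1\le\hat x_2$. Play reaches $\hat x_1$ from either side at a speed bounded away from zero. It stays there, with a common rate of at most $\lambda$. In particular, both payoff functions are continuous at $\hat x_1$.

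Suppose first that $\hat x_1=\hat x_2$. If $\hat x_1>-x^*$, player 2's payoff is negative just below $\hat x_1$, which is impossible. If $\hat x_1<-x^*$, then
$$V_2(\hat x_1)\le\frac{\lambda}{r+\lambda}f(-\hat x_1)<\frac{\Lambda}{r+\Lambda}f(-\hat x_1).$$
Just above $\hat x_1$, the mirror image of (3) then gives $-\Lambda S_2=(r+\Lambda)V_2-\Lambda f(-x)<0$. So $S_2>0$, contradicting $h_2=0$. Hence $\hat x_1=-x^*$.

Suppose next that $\hat x_1<\hat x_2$. Near $\hat x_1$, we have $h_2=\lambda$, and player 1 can rest. So $cf_\Lambda-V_1\le0$ there, with equality at $\hat x_1$. By (3), $S_1\to0$ from both sides of $\hat x_1$. Thus $cf_\Lambda-V_1$ is differentiable at its local maximum $\hat x_1$, with derivative $cf_\Lambda'-f_\Lambda$. Setting this derivative to zero gives $f_\Lambda(\hat x_1)=\lambda/r$, which is the second value in the statement.

(ii) On $[a,b]$, put
$$v_1(x)=\frac{\lambda f_\Lambda(a)}{r+\lambda}+\int_a^xf_\Lambda(z)\,dz,\qquad v_2(x)=\frac{\Lambda f(-b)}{r+\Lambda}+\int_x^bf(-z)\,dz,$$
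and
$$h_2(x)=\frac{rv_1(x)}{f_\Lambda(x)-v_1(x)},\qquad h_1(x)=\frac{rv_2(x)}{f(-x)-v_2(x)} .$$
Extend $v_1$ and $v_2$ continuously by solving the equation in (3), and its mirror image, for the stated outer rates. By continuity from (5), for $\Lambda$ close to $\lambda$,
$$\int_a^b\big(\lambda-rf_\Lambda(z)\big)\,dz>0\qquad\text{and}\qquad\int_a^b\big(\Lambda-rf(-z)\big)\,dz>0 .$$
These inequalities play the role of (5) in the sufficiency proof. By strict concavity, they give $0<h_2<\lambda$ and $0<h_1<\Lambda$ on $(a,b)$. They also give $rf_\Lambda(a)<\lambda$ and $rf(-b)<\Lambda$, so each player's $S_n$ is nonpositive where he is idle. Where he works alone, $S_n$ is a positive multiple of $v_n\ge0$. Condition (8) and its mirror image hold at $a$ and $b$, with equality at the largest rate that the opponent's strategy permits.

Finally, strictness in (5) gives $h_1(a+)<\lambda=h_2(a+)$ and $h_2(b-)<\Lambda=h_1(b-)$ for $\Lambda$ close to $\lambda$. So play enters $(a,b)$ without spending time at either endpoint. Lemma A.2 shows that the profile is an MPE, and convergence follows from the formulas. ∎
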